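\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\U{\mathbb{U}}
\def\P{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\AUC}{\operatorname{AUC}}
\newcommand{\1}{\mathds{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\muIS}{\widehat{\mu}_{IS}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{\textbf{What infinite random forests recover\\ from under-sampling}}
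\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard treatment of class imbalance averages classifiers trained on balanced subsamples, then corrects the average through the odds ratio. We establish limits of this procedure that hold for every base learner, even with infinitely many subsamples. We work under conditional imbalance: the $n_1$ minority points occupy a region holding a comparable number of the $n_0$ majority points, and $n_0/n_1\to\infty$. The minority law is fixed and the intercept of the log-odds is unknown. When $n_1^2=O(n_0)$, we prove that on any totally bounded family of bounded logistic models, some base learner gives a consistent forest if and only if a 1-Nearest Neighbor rule with a random distance does. A probability that depends on one of $d$ uniform binary features then requires $2^{(1-o(1))d}$ minority points, although $n_1\gg\log d$ suffices without under-sampling. In the parametric logistic model with uniform design in fixed dimension $d\ge2$, the best pointwise mean squared error is $n_1^{-4/(d+4)+o(1)}$. When $n_1^2/n_0\to\infty$, the design is Gaussian and the coefficients lie in the unit ball, a consistent forest exists if and only if $d\le(2+o(1))(n_1^2/n_0)\log(n_0/n_1)$. For finite forests on binary features, we also give a limit that no increasing recalibration removes.
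\end{abstract}

\section{Introduction}

Given covariates $X$ in a feature space $\mathcal X$ and a label $Y\in\{0,1\}$, probabilistic classification seeks the regression function
\[
\mu(\x):=\P(Y=1\mid X=\x),\qquad \x\in\mathcal X .
\]

In applications such as fraud screening, the $n_1$ observations of class $1$ are far outnumbered by the $n_0$ observations of class $0$. Two situations should be told apart \citep{fithian,obrien}. Under \emph{marginal} imbalance, $\mu$ is small everywhere. Under \emph{conditional} imbalance, the rare class is confined to a small region where $\mu$ is of order one. Most majority points are then easy to classify. Only the few that fall in that region, the \emph{hard negatives}, help to show how $\mu$ varies there.

Under-sampling discards majority points until both classes have the same size, and a change of odds compensates for the distortion \citep{elkan,dalpozzolo}. The usual answer to the loss of data is bagging. Balanced random forests \citep{chen}, EasyEnsemble \citep{liu} and under-bagging \citep{wallace} average over many balanced subsamples, so that each majority point is eventually seen by some member of the ensemble.

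Several results support this practice. \citet{hang} obtain optimal classification rates for under-bagged nearest neighbors. \citet{takahashi} finds, by the replica heuristic, that under-bagged linear classifiers benefit from surplus majority data. Guarantees for a single under-sample are given by \citet{wang} and \citet{xia}. Our starting point is the work of \citet{mayala24}. They average over \emph{all} subsamples with prescribed class sizes, which gives an Infinite Random Forest (IRF), and apply an Importance Sampling (IS) correction based on the odds ratio. For fixed class proportions they prove that the resulting IS-IRF is asymptotically normal, with the 1-Nearest Neighbor (1-NN) rule as their example; centered trees are treated by \citet{mayala25}. They propose to use the method with any supervised classifier, and suggest that it may converge faster under severe imbalance. On the empirical side, \citet{phelps} report that forests corrected in this way can be poorly calibrated.

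The underlying question is how much of the discarded data an infinite forest recovers when its base learner is chosen as well as possible. Known negative results on forests, such as those of \citet{linjeon} and \citet{tang}, rely on the way the trees are built, whereas assumption-free results on bagging concern stability \citep{soloff}. We are not aware of earlier lower bounds for the odds-corrected forest over all base learners. We prove such bounds, with matching constructions, in a conditionally imbalanced model with a fixed minority law and an unknown intercept. They are governed by $\lambda=n_1^2/n_0$, the order of the number of hard negatives in one subsample.

Our first contribution concerns bounded $\lambda$. For any totally bounded family of bounded logistic models, a consistent IS-IRF exists if and only if the IS bagged 1-NN estimator, with a suitable random distance, is consistent (Theorem~\ref{th:nn}). The example of \citet{mayala24} thus learns every such family that any base learner can. As a consequence, the forest suffers from the curse of dimensionality even when only one binary feature is relevant (Corollary~\ref{cor:cube}). For a parametric logistic model with uniform design in dimension $d\ge2$, its best pointwise rate is nonparametric, and the 1-NN rule attains the optimal exponent (Theorem~\ref{th:rate}).

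Our second contribution concerns $\lambda\to\infty$. For Gaussian designs and any set of coefficients, whatever an IS-IRF estimates consistently can be estimated from slightly more than $n_1\log(n_0/n_1)$ majority points (Theorem~\ref{th:log}). For coefficients in the unit ball, the exact threshold is $d\sim2\lambda\log(n_0/n_1)$, and the lower bound extends to uniform and binary designs (Theorem~\ref{th:dim}). The majority class contains $n_0/n_1$ disjoint subsamples, but the infinite forest is worth only a logarithmic number of them.

Section~\ref{sec:models} describes the models and Section~\ref{sec:framework} the estimators. Sections~\ref{sec:few} and~\ref{sec:many} treat bounded and diverging $\lambda$. Section~\ref{sec:rank} asks whether another calibration would help a finite forest, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendices~\ref{app:A}--\ref{app:D}.

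\medskip
\noindent\textbf{Notation.} We write $\nu(f)=\int f\,d\nu$, $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the unit ball of $\R^d$. Limits are taken as $n=n_0+n_1\to\infty$. Unless it is said to be fixed, every object may depend on $n$. The constant $C$ does not, but it may change from line to line.

\section{The problem and the models}\label{sec:models}

\subsection{Problem statement}

Like \citet{mayala24}, we condition on the class sizes. We observe two independent i.i.d.\ samples in a standard Borel space $\mathcal X$: $n_1$ minority points with law $P_1$, and $n_0$ majority points with law $P_0$. The target $\mu$ is the regression function for the class proportion $p=n_1/n$.

\begin{dfn}
The \emph{imbalance ratio} is $\rho:=n_0/n_1$, and we set $\lambda:=n_1/\rho=n_1^2/n_0$.
\end{dfn}

The following assumption is in force throughout the paper.
\begin{itemize}
\item[\bf(G0)] \textbf{Severe imbalance:} $n_1\to\infty$ and $\rho\to\infty$.
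\end{itemize}
To give a sense of scale, the credit card data of \citet{dalpozzolo} contain $492$ frauds among $284\,807$ transactions, so that $\rho\approx578$ and $\lambda\approx0.85$.

\subsection{The models}

\subsubsection{The conditionally imbalanced model}

Let $L\subset\mathcal X$. Let $\nu$ be a probability measure on $L$, called the design, and $\nu_e$ a probability measure on $\mathcal X\setminus L$. The unknown parameter is a function $q:L\to(0,\infty)$ with $\nu(q)<\rho$, and
\begin{equation}\label{eq:model}
P_1=\nu,\qquad P_0=\frac{q}{\rho}\,\nu+\Big(1-\frac{\nu(q)}{\rho}\Big)\nu_e .
\end{equation}
By Bayes's formula, $\mu=1/(1+q)$ on $L$ and $\mu=0$ elsewhere. The majority points that fall in $L$ are the hard negatives. On average there are $\nu(q)\,n_1$ of them in the whole sample, and $\nu(q)\,\lambda$ among $n_1$ majority points.

The estimators may depend on $L$, $\nu$ and $\nu_e$. This only strengthens the lower bounds, which pass to any larger model. When we identify $L$ with a subset of $\R^d$, one may think of an additional binary feature that flags $L$.

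\subsubsection{The logistic families}

For a class $\cH$ of measurable functions from $L$ to $[-1,1]$, let
\[
\cQ(\cH):=\big\{e^{a+bh}:\ h\in\cH,\ |a|\le1,\ |b|\le1\big\}.
\]
On $L$, the log-odds of $\mu$ are then affine in one unknown feature $h$. For $L\subset\R^d$ and $\Theta\subset\R^d$, we also consider
\[
\cQ_\Theta:=\big\{q_{c,\beta}:\ c\in[1,2],\ \beta\in\Theta\big\},\qquad q_{c,\beta}(z):=c\,e^{\beta\cdot z-\Lambda(\beta)},
\]
where $\Lambda(\beta):=\log\int e^{\beta\cdot z}\nu(dz)$. In both families the intercept is unknown.

\begin{dfn}
An estimator $\widehat\mu$ is \emph{consistent on} a family $\cQ$ if
\[
\sup_{q\in\cQ}\ \E_q\int_L(\widehat\mu-\mu)^2\,d\nu\longrightarrow0 .
\]
\end{dfn}
The error is measured at a new minority point. Under the marginal law of $X$, the estimator $\widehat\mu=0$ would already have vanishing risk.

\section{Framework and hypotheses}\label{sec:framework}

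\subsection{Under-sampling IRFs}

A \emph{balanced subsample} $\mathbf Z_S$ consists of $s\le n_1$ points from each class, drawn uniformly without replacement and listed in random order. A \emph{base learner}, or tree, is any measurable map $T(\x;\U;\mathbf Z_S)$ with values in $[0,1]$, where $\U$ is independent of the data. The under-sampling IRF is the average over the subsample and over $\U$,
\[
\widehat\mu^*(\x):=\E\big[T(\x;\U;\mathbf Z_S)\mid\text{data}\big].
\]
No honesty, smoothness or computational restriction is imposed. The trees of \citet{breiman}, boosted classifiers and neural networks are all allowed.

A tree can use $\U$ to reduce its subsample, or to turn it into a sample drawn with replacement. Hence bootstrap versions are covered, and we may assume $s=n_1$ in all lower bounds.

\subsection{The odds ratio correction}

\begin{dfn}[\citealp{mayala24}]
The IS-IRF estimator is
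\[
\muIS(\x):=\frac{\widehat\mu^*(\x)}{\widehat\mu^*(\x)+\rho\,(1-\widehat\mu^*(\x))}.
\]
\end{dfn}
We say that a consistent IS-IRF \emph{exists} if $\muIS$ is consistent for some sequence of base learners and subsample sizes.

Let $\omega$ be the pair formed by the test point $\x\in L$ and the minority sample. Its law does not depend on $q$. We introduce
\[
W:=\rho\,(1-\widehat\mu^*(\x)),\qquad w(q):=\E_q[W\mid\omega],\qquad v(q):=\E_q\big[(W-q(\x))^2\mid\omega\big].
\]

\begin{prp}\label{prp:tails}
For every base learner, the following assertions hold.
\begin{enumerate}
\item[$i)$] $|\muIS(\x)-(1+W)^{-1}|\le1/\rho$.
\item[$ii)$] $\Var_q(W\mid\omega)\le w(q)$ and $\E_q[e^{W/2}\mid\omega]\le e^{2w(q)}$.
\item[$iii)$] For every $M>0$ there are $C,\eps_0>0$, depending only on $M$, with the following property. If $q(\x)\le M$, $0<\eps\le\eps_0$ and $\E_q[(\muIS(\x)-\mu(\x))^2\mid\omega]+\rho^{-2}\le\eps^2$, then
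\[
v(q)\le C\eps^2\log^2(1/\eps).
\]
\end{enumerate}
\end{prp}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

For the forest to be accurate at $\x$, a random tree must therefore vote for class $0$ with a probability close to $q(\x)/\rho$ in relative terms. Sections~\ref{sec:few} and~\ref{sec:many} determine when so rare a vote can follow $q(\x)$.

\section{Few hard negatives: reduction to nearest neighbors}\label{sec:few}

This section relies on the following assumption.
\begin{itemize}
\item[\bf(H1)] \textbf{Few hard negatives:} $\lambda\le\lambda_0$ for a fixed $\lambda_0<\infty$.
\end{itemize}

\subsection{An accurate forest defines a local average}

Let $\kappa_\omega(z)$ be $n_1$ times the expectation of $1-T$, given $\omega$ and given that $z\in L$ is the only hard negative in the subsample. This nonnegative function does not depend on $q$.

\begin{prp}\label{prp:local}
Assume \textbf{(H1)} and let $n$ be large enough. For every measurable $h:L\to[-1,1]$ and every integer $J\ge2$, there is a deterministic set $Q_J(h)\subset\cQ(\{h\})$ with at most $3(J+1)$ elements and the following property. For every base learner and every $\omega$, if $v(q)\le\eta^2\le1$ for all $q\in Q_J(h)$, then
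\begin{align}
|\nu(\kappa_\omega)-1|+\int(h-h(\x))^2\kappa_\omega\,d\nu&\le C^J\Big(\eta+\frac1\rho+\frac1{J!}\Big),\label{eq:local1}\\
\nu(\kappa_\omega^2)&\le C(1+n_1\eta^2),\label{eq:local2}
\end{align}
where $C$ depends only on $\lambda_0$.
\end{prp}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

A tree may see several hard negatives and compare them. However, accuracy over a range of intercepts forces the trees that see exactly one hard negative to be accurate by themselves. These trees define a positive linear operator. As in the theorem of \citet{korovkin}, such an operator reproduces $1$, $e^h$ and $e^{-h}$ only if it averages over points where $h$ is close to $h(\x)$. The same weights $\kappa_\omega$ have to serve for every $h$.

\subsection{A characterization of consistency}

For a finitely supported probability measure $\Pi$ on $\cH$, define a pseudo-distance on $L$ by
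\[
D_\Pi(\x,z)^2:=\sum_{h}\Pi(h)\,(h(\x)-h(z))^2 .
\]
With $X,X_1,X_2,\dots$ i.i.d.\ with law $\nu$, let
\[
\Delta(m):=\sup_\Pi\ \E\min_{1\le i\le m}D_\Pi(X,X_i)^2 .
\]

\begin{dfn}[IS bagged 1-NN]\label{def:nn}
Each tree draws a pseudo-distance on $L$, independently of the data. At $\x\in L$, it returns the label of the point nearest to $\x$ among the points of $\mathbf Z_S$ that lie in $L$, ties being broken at random. The corresponding IS-IRF is denoted by $\widehat\mu^{IS}_{NN}$.
\end{dfn}

We can now state the main result of this section.

\begin{thm}\label{th:nn}
Assume \textbf{(H1)}, and let $\cH$ be totally bounded in $L^2(\nu)$ for each $n$. The following assertions are equivalent.
\begin{enumerate}
\item[$i)$] There exists an IS-IRF that is consistent on $\cQ(\cH)$.
\item[$ii)$] $\Delta(n_1)\to0$.
\item[$iii)$] The estimator $\widehat\mu^{IS}_{NN}$ is consistent on $\cQ(\cH)$ for some $s=o(n_1)$ and some random pseudo-distance of the form $D_\Pi$.
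\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:nn}.
\end{proof}

Condition $ii)$ asks the sample to cover the feature space. It can fail for a very small class $\cH$.

\begin{cor}\label{cor:cube}
Assume \textbf{(H1)}. Let $\nu$ be uniform on $L=\{-1,1\}^d$ and let $\cH$ consist of the $d$ coordinates. An IS-IRF consistent on $\cQ(\cH)$ exists if and only if
\[
\limsup\frac{d}{\log_2n_1}\le1 .
\]
\end{cor}
\begin{proof}
See Appendix~\ref{app:cube}.
\end{proof}

With the whole sample, one can select the coordinate whose empirical mean over the hard negatives is largest in absolute value, and then fit $a$ and $b$. By Hoeffding's inequality, this is consistent as soon as $\log d=o(n_1)$. The admissible dimension thus drops from $e^{o(n_1)}$ to $\log_2n_1$.

\subsection{Rates in a parametric model}

The loss is also visible in fixed dimension.

\begin{thm}\label{th:rate}
Assume \textbf{(H1)}. Fix $d\ge2$, let $\nu$ be uniform on $L=[-1,1]^d$, and fix $\x$ in the interior of $L$. Let $\cQ=\{z\mapsto e^{a+\beta\cdot z}:|a|\le1,\ \beta\in\mathbb B\}$. Then
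\[
\inf_{T,\,s}\ \sup_{q\in\cQ}\ \E_q\big[(\muIS(\x)-\mu(\x))^2\big]=n_1^{-4/(d+4)+o(1)} .
\]
The estimator $\widehat\mu^{IS}_{NN}$, with the Euclidean distance and $s=\lceil n_1^{d/(d+4)}\rceil$, has maximal risk $O(n_1^{-4/(d+4)})$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

This family has $d+1$ parameters, and the whole sample gives the parametric rate $1/n_1$. After under-sampling, even a base learner that knows the parametric form cannot improve on the exponent of the 1-NN rule.

\subsection{Discussion of theoretical results}

\begin{rem}
Some condition like \textbf{(H1)} is needed in Theorem~\ref{th:nn}. In Corollary~\ref{cor:cube}, take $d=\lceil2\log_2n_1\rceil$ and suppose instead that $\lambda/\log\log n_1\to\infty$. One subsample then gives a consistent estimator $\widehat q\in\cQ(\cH)$. By Jensen's inequality, the tree $T=1-\widehat q/\rho$ yields a consistent forest, although $\Delta(n_1)\not\to0$.
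\end{rem}

\begin{rem}
The suggestion of faster rates in \citet{mayala24} rests on a limiting variance that vanishes as $p\to0$. That expression evaluates the derivative of the correction at $\mu(\x)$, whereas the delta method requires the derivative at the limit of $\widehat\mu^*(\x)$. With this change, their central limit theorem for the bagged 1-NN estimator on balanced subsamples gives, after correction, the variance
\[
\mu(\x)(1-\mu(\x))\Big(\frac{\mu(\x)}{2p}+\frac{1-\mu(\x)}{2(1-p)}\Big).
\]
For fixed $\mu(\x)\in(0,1)$, it grows as $p\to0$.
\end{rem}

\section{Many hard negatives: a logarithmic gain}\label{sec:many}

We turn to the complementary regime.
\begin{itemize}
\item[\bf(H2)] \textbf{Many hard negatives:} $\lambda\to\infty$.
\end{itemize}

\subsection{Arbitrary sets of coefficients}

The first result holds for any set $\Theta$, for instance a set of sparse vectors or of low-rank matrices.

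\begin{thm}\label{th:log}
Assume \textbf{(H2)}. Let $\nu=\mathcal N(0,I_d)$ and $\Theta\subset\R^d$, and suppose that some IS-IRF is consistent on $\cQ_\Theta$. Let $m\le n_0$ satisfy $m/(n_1\log\rho)\to\infty$. Then there is an estimator consistent on $\cQ_\Theta$ that uses only the minority sample and $m$ majority points.
\end{thm}
\begin{proof}
See Appendix~\ref{app:log}.
\end{proof}

\subsection{The exact threshold}

The next lower bound needs only the following assumption on the design.
\begin{itemize}
\item[\bf(X)] \textbf{Design condition:} $\nu$ is centered and $\nabla^2\Lambda\preceq I_d$ on $\R^d$. For $X\sim\nu$, we have $\|X\|^2/d\to1$ in probability along any subsequence where $d\to\infty$.
\end{itemize}
It holds when the coordinates are i.i.d.\ and standard normal, uniform on $\{-1,1\}$, or uniform on $[-\sqrt3,\sqrt3]$.

\begin{thm}\label{th:dim}
Assume \textbf{(H2)} and \textbf{(X)}. If some IS-IRF is consistent on $\cQ_{\mathbb B}$, then
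\begin{equation}\label{eq:threshold}
\limsup\frac{d}{2\lambda\log\rho}\le1 .
\end{equation}
Conversely, if $\nu=\mathcal N(0,I_d)$ and \eqref{eq:threshold} holds, then some IS-IRF is consistent on $\cQ_{\mathbb B}$.
\end{thm}
\begin{proof}
See Appendices~\ref{app:dimlow} and~\ref{app:dimup}.
\end{proof}

For the Gaussian design, the hard negatives have law $\mathcal N(\beta,I_d)$. By the classical theory of the normal mean, consistency is possible from one subsample exactly when $d=o(\lambda)$, and from the whole sample exactly when $d=o(\lambda\rho)$. The best infinite forest reaches $2\lambda\log\rho$. In particular, the logarithm in Theorem~\ref{th:log} cannot be removed.

\section{Finite forests and recalibration}\label{sec:rank}

\citet{phelps} recommend replacing the odds ratio formula by a learned calibration map. To see whether this removes the obstruction of Corollary~\ref{cor:cube}, we use a criterion that is invariant under strictly increasing maps.

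Let $\nu$ be uniform on $\{-1,1\}^d$ and $q_j(z):=1+z_j/2$ for $1\le j\le d$. Let $\widehat\mu_B$ be the average of $B$ trees built on independently drawn balanced subsamples. Here the trees may take any real values, so averages of logits are included. Under $q_j$, let $\AUC_j$ be the probability that $\widehat\mu_B$ ranks a new minority point above a new hard negative, with ties counting one half. The true regression function achieves the optimal value $5/8$.

\begin{prp}\label{prp:rank}
\begin{enumerate}
\item[$i)$] For every base learner, and with a universal constant $C$,
\[
\frac1d\sum_{j=1}^d\AUC_j\le\frac12+C\sqrt{\frac{N_B}{d}},\qquad N_B:=\sum_{k\ge0}\frac{\min(n_1^k,B\lambda^k)}{k!}.
\]
\item[$ii)$] If \textbf{(H1)} holds and $d=o(\min(n_1^k,B\lambda^k))$ for a fixed $k\ge1$, then some base learner achieves $\min_j\AUC_j\to5/8$.
\end{enumerate}
\end{prp}
\begin{proof}
See Appendix~\ref{app:D}.
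\end{proof}

The two bounds match when $\rho\asymp n_1^\alpha$ and $B\asymp n_1^b$ for fixed $\alpha\ge1$ and $b>0$. The critical dimension is then $n_1^\gamma$, where $\gamma$ is the maximum of $\min\{k,\,b-k(\alpha-1)\}$ over the integers $k\ge0$. For $B\asymp\rho$, which is enough to use each majority point once on average, we find $\gamma=1$. Ranking is therefore possible far beyond $d=\log_2n_1$, but polynomially many trees can handle only polynomially many features.

\section{Conclusion and perspectives}\label{sec:conclusion}

In the conditionally imbalanced model \eqref{eq:model}, seeing every majority point in some subsample does not recover the information in the majority class. When $n_1^2=O(n_0)$, the odds-corrected forest is consistent on the same families $\cQ(\cH)$ as a nearest neighbor rule. When $n_1^2\gg n_0$ and the design is Gaussian, bagging gains a factor of order $\log(n_0/n_1)$ at most, and this order is attained.

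These results concern balanced subsamples drawn without regard to the covariates, and they make no claim about marginal imbalance. In our model, a subsample of size $O(n_1)$ that kept all the hard negatives would lose nothing. This favors covariate-dependent schemes such as local case-control sampling \citep{fithian}.

The matching constructions use the knowledge of $L$ and $\nu$. We have not shown that the constant $2$ is attained for non-Gaussian designs. A characterization for general classes $\cH$ when $\lambda\to\infty$ also remains open.

\appendix

\section{Proofs of Section~\ref{sec:framework}}\label{app:A}

Let $U$ be a U-statistic with a symmetric kernel $\psi$ of order $k$, computed on i.i.d.\ variables $Z_1,\dots,Z_m$. We use the inequalities of \citet{hoeffding48,hoeffding63}:
\begin{equation}\label{eq:hoeffding}
\frac{k^2}{m}\Var(\E[\psi\mid Z_1])\le\Var(U)\le\frac km\Var(\psi),\qquad
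\E\, e^{\lfloor m/k\rfloor U}\le(\E\, e^{\psi})^{\lfloor m/k\rfloor}.
\end{equation}

Take $s=n_1$. Given $\omega$, let $K(z_1,\dots,z_{n_1})\in[0,1]$ be the expectation of $1-T$, over $\U$ and the ordering, when the majority subsample is $\{z_1,\dots,z_{n_1}\}$. Then $W/\rho$ is the U-statistic with kernel $K$ on the $n_0$ majority points, and $w(q)=\rho\int K\,dP_0^{\otimes n_1}$. For $z_1,\dots,z_j\in L$, put
\[
K_j(z_1,\dots,z_j):=\int K(z_1,\dots,z_j,\mathbf y)\,\nu_e^{\otimes(n_1-j)}(d\mathbf y),
\]
so that $\kappa_\omega=n_1K_1$.

\begin{proof}[Proof of Proposition~\ref{prp:tails}]
All expectations are conditional on $\omega$.

$i)$ Since $0\le W\le\rho$,
\[
\frac1{1+W}-\muIS(\x)=\frac1\rho\cdot\frac{W^2}{(1+W)(1-W/\rho+W)}\in[0,1/\rho].
\]

$ii)$ By \eqref{eq:hoeffding},
\begin{equation}\label{eq:varW}
\Var(W)\le\rho\,\E K^2\le w(q).
\end{equation}
Moreover $\lfloor\rho\rfloor\ge\rho/2$ and $e^K\le1+2K$. Hence $\E e^{W/2}\le(1+2\E K)^{\lfloor\rho\rfloor}\le e^{2w(q)}$.

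$iii)$ Let
\[
\xi:=\frac1{1+q(\x)}-\frac1{1+W}=\frac{W-q(\x)}{(1+q(\x))(1+W)}.
\]
By $i)$, $\E\xi^2\le2\eps^2$. If $W>M+1$, then $\xi\ge(M+2)^{-2}$. So for $\eps_0$ small enough, $W$ has a median at most $M+1$. The mean and a median differ by at most one standard deviation. Thus $w(q)\le M+1+\sqrt{w(q)}$, which gives $w(q)\le2M+3$.

On $\{W>y\}$ we have $(W-q(\x))^2\le Ce^{W/4}\le Ce^{W/2}e^{-y/4}$. By $ii)$, it follows that
\[
v(q)\le2\eps^2(1+M)^2(1+y)^2+Ce^{-y/4}.
\]
The choice $y=8\log(1/\eps)$ gives the result.
\end{proof}

The next lemma is the form in which consistency will be used.

\begin{lem}\label{lem:cons}
Let $\muIS$ be consistent on a family $\cQ$ with $\sup_{q\in\cQ}\nu(q)=O(1)$. Let $\x\sim\nu$, and let $q$ be a random element of $\cQ$ independent of $\omega$. Then $v(q)\to0$ in probability. In particular, $w(q)-q(\x)\to0$ in probability.
\end{lem}
\begin{proof}
By Markov's inequality, $q(\x)$ is tight and $\E_q[(\muIS(\x)-\mu(\x))^2\mid\omega]\to0$ in probability. Apply Proposition~\ref{prp:tails} $iii)$.
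\end{proof}

\section{Proofs of Section~\ref{sec:few}}

\subsection{Preliminary results}

The first lemma recovers the linear coefficient of a polynomial with nonnegative coefficients from values taken away from the origin.

\begin{lem}\label{lem:coef}
Let $F$ be a polynomial with nonnegative coefficients, and let $G(t)=Ate^{A't}$ with $A,A'\in[0,M]$. Let $J\ge2$ and $t_i=1+i/J$. If $|F(t_i)-G(t_i)|\le\eta$ for $0\le i\le J$, then
\[
|F'(0)-A|\le C^J(\eta+1/J!),
\]
where $C$ depends only on $M$.
\end{lem}
\begin{proof}
Let $\pi_j(t)=\prod_{i<j}(t-t_i)$, so that $|\pi_j(0)|+|\pi_j'(0)|\le4^J$ for $j\le J$. For $f\in\{F,G\}$, Newton's formula with divided differences reads
\[
f(t)=\sum_{j<J}f[t_0,\dots,t_j]\,\pi_j(t)+f[t_0,\dots,t_{J-1},t]\,\pi_J(t).
\]
A divided difference of a monomial is either zero or a complete homogeneous symmetric polynomial in the nodes. Hence $t\mapsto f[t_0,\dots,t_{J-1},t]$ is a power series with nonnegative coefficients. Its value and its derivative at $0$ therefore lie between $0$ and its value at $t_J=2$. This gives
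\[
\Big|f'(0)-\sum_{j<J}f[t_0,\dots,t_j]\,\pi_j'(0)\Big|\le4^Jf[t_0,\dots,t_J].
\]
The nodes are equally spaced, so $|(F-G)[t_0,\dots,t_j]|\le\eta(2J)^j/j!$. Comparing $F$ with $G$, we obtain
\[
|F'(0)-G'(0)|\le4^J\big(e^{2J}\eta+2G[t_0,\dots,t_J]\big).
\]
Finally, $G'(0)=A$ and $G[t_0,\dots,t_J]\le G^{(J)}(2)/J!\le C^J/J!$.
\end{proof}

The second lemma bounds the risk of the estimator of Definition~\ref{def:nn}. Let $X_{nn}$ be the nearest neighbor of $\x$ among $s$ i.i.d.\ points with law $\nu$, for the same random pseudo-distance and with random tie-breaking.

\begin{lem}\label{lem:nn}
If $q\le M$, then for every $\x\in L$,
\[
\E_q\big[(\widehat\mu^{IS}_{NN}(\x)-\mu(\x))^2\big]\le C\Big\{\big(\E q(X_{nn})-q(\x)\big)^2+\frac s{n_1}+\frac1{s^2}+\frac1{\rho^2}\Big\},
\]
where $C$ depends only on $M$.
\end{lem}
\begin{proof}
By Proposition~\ref{prp:tails} $i)$, it suffices to bound $\E(W-q(\x))^2$. Give each point an independent uniform mark. Order the points of $L$ by their distance to $\x$, and then by their mark. For a marked point $Z\in L$ and $j\in\{0,1\}$, let $F_j(Z)$ be the probability, given the pseudo-distance, that a new point of class $j$ lies in $L$ and precedes $Z$. Then $F_0\le MF_1/\rho$, and $F_1(Z)$ is uniform on $[0,1]$ when $Z\sim\nu$. For such a $Z$, exchangeability gives
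\begin{align*}
\E W&=s\,\E\big[q(Z)(1-F_1(Z))^s(1-F_0(Z))^{s-1}\big],\\
\E q(X_{nn})&=s\,\E\big[q(Z)(1-F_1(Z))^{s-1}\big].
\end{align*}
Since $1-(1-F_1)(1-F_0)^{s-1}\le(1+sM/\rho)F_1$, we get
\[
0\le\E q(X_{nn})-\E W\le\frac{M(1+sM/\rho)}{s+1}.
\]

Given the minority sample, $W/\rho$ is a U-statistic of order $s$ with a kernel in $[0,1]$. By \eqref{eq:hoeffding}, $\E\Var(W\mid\omega)\le(s/n_1)\E W\le Ms/n_1$.

Next, $w(q)$ is a U-statistic of order $s$ in the minority sample. By a union bound, its kernel at $(X_1,\dots,X_s)$ is at most the expectation of $Ms\min_{i\le s}F_1(X_i)$ over the marks and the pseudo-distance. The second moment of the kernel is thus at most $2M^2$, and $\Var(w(q))\le2M^2s/n_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:local}}\label{app:local}

For $b\in\{-1,0,1\}$ and $t\in[1,2]$, let $m_b=\nu(e^{bh})\le e$ and
\[
q^{t,b}:=\frac{t\,e^{bh}}{1+tm_b/\rho},\qquad\text{for which}\qquad P_0=\frac{\nu_e+(t/\rho)e^{bh}\nu}{1+tm_b/\rho}.
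\]
For $\rho$ large enough, these functions belong to $\cQ(\{h\})$. Let $Q_J(h)$ consist of those with $t\in\{1+i/J:0\le i\le J\}$.

Expanding $P_0^{\otimes n_1}$, we obtain
\[
\Big(1+\frac{tm_b}\rho\Big)^{n_1}w(q^{t,b})=\rho\sum_{j=0}^{n_1}\binom{n_1}{j}\Big(\frac t\rho\Big)^j\int K_j\prod_{i\le j}e^{bh(z_i)}\,d\nu^{\otimes j}=:F_b(t).
\]
The polynomial $F_b$ has nonnegative coefficients, and $F_b'(0)=\nu(\kappa_\omega e^{bh})$. Under \textbf{(H1)} we have $(1+tm_b/\rho)^{n_1}=e^{\lambda m_bt}+O(1/\rho)$. On $Q_J(h)$ we have $|w(q)-q(\x)|\le\eta$. Hence, at the $J+1$ nodes,
\[
\big|F_b(t)-e^{bh(\x)}\,t\,e^{\lambda m_bt}\big|\le C(\eta+1/\rho).
\]
Lemma~\ref{lem:coef} now gives
\[
\Big|\int e^{b(h-h(\x))}\kappa_\omega\,d\nu-1\Big|\le C^J\Big(\eta+\frac1\rho+\frac1{J!}\Big),\qquad b\in\{-1,0,1\}.
\]
Since $\kappa_\omega\ge0$ and $y^2\le e^y+e^{-y}-2$, this implies \eqref{eq:local1}.

To prove \eqref{eq:local2}, take the constant function $q=q^{1,0}\in[1/2,1]$, for which $w(q)\le2$. Let $\phi(z)$ be the expectation of $K$ when its first argument equals $z$. The other arguments all lie outside $L$ with probability $(1+1/\rho)^{-(n_1-1)}\ge e^{-\lambda}$. Hence $\phi\ge e^{-\lambda}K_1$ on $L$. By the lower bound in \eqref{eq:hoeffding},
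\[
\eta^2\ge\Var(W\mid\omega)\ge n_0\int\Big(\phi-\frac{w(q)}\rho\Big)^2dP_0\ge\frac{n_1}2\int_L\Big(\phi-\frac{w(q)}\rho\Big)^2d\nu .
\]
Thus $\nu(\phi^2)\le4\eta^2/n_1+8/\rho^2$, and $\nu(\kappa_\omega^2)\le e^{2\lambda}(4n_1\eta^2+8\lambda^2)$. \qed

\subsection{Proof of Theorem~\ref{th:nn}}\label{app:nn}

The implication $iii)\Rightarrow i)$ is immediate.

\medskip\noindent\emph{Proof of $i)\Rightarrow ii)$.}
Take any sequence of measures $\Pi$. Let $\x\sim\nu$, and let $h\sim\Pi$ be independent of $\omega$. For fixed $J$, Lemma~\ref{lem:cons} shows that $\max_{q\in Q_J(h)}v(q)\to0$ in probability. Apply Proposition~\ref{prp:local}, and then let $J\to\infty$. We find that, in probability,
\[
\nu(\kappa_\omega)\to1,\qquad\frac{\nu(\kappa_\omega^2)}{n_1}\to0,\qquad I_h:=\int(h-h(\x))^2\kappa_\omega\,d\nu\to0 .
\]
The event $\{\nu(\kappa_\omega)\le2\}$ depends only on $\omega$, and $I_h\le8$ on this event. By bounded convergence,
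\[
\int D_\Pi(\x,\cdot)^2\kappa_\omega\,d\nu=\E[I_h\mid\omega]\longrightarrow0\quad\text{in probability}.
\]
Fix $\eps>0$ and let $\Gamma=\{z\in L:D_\Pi(\x,z)\le\eps\}$. Then $\nu(\kappa_\omega\1_\Gamma)\to1$ in probability. The Cauchy--Schwarz inequality gives
\[
n_1\nu(\Gamma)\ge\frac{n_1\,\nu(\kappa_\omega\1_\Gamma)^2}{\nu(\kappa_\omega^2)}\longrightarrow\infty\quad\text{in probability}.
\]
Therefore $\E\min_{i\le n_1}D_\Pi(\x,X_i)^2\le\eps^2+4\,\E e^{-n_1\nu(\Gamma)}=\eps^2+o(1)$. Since $\eps$ and the measures $\Pi$ are arbitrary, $\Delta(n_1)\to0$.

\medskip\noindent\emph{Proof of $ii)\Rightarrow iii)$.}
We first choose $s$. With $\Gamma$ as above and $s\le n_1$, the inequalities of Jensen and Markov give
\[
\E(1-\nu(\Gamma))^s\le\big(\E(1-\nu(\Gamma))^{n_1}\big)^{s/n_1}\le\big(\Delta(n_1)/\eps^2\big)^{s/n_1}.
\]
Take $\delta=\max(\Delta(n_1),1/n_1)$, $\eps^2=\sqrt\delta$ and $s=\lceil n_1/\sqrt{\log(1/\delta)}\rceil$. Then $s\to\infty$, $s/n_1\to0$ and
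\[
\Delta(s)\le\sqrt\delta+4\exp\big(-\tfrac12\sqrt{\log(1/\delta)}\big)\longrightarrow0 .
\]

We next choose the pseudo-distance. The argument is a duality of the kind that underlies the spanning trees with low crossing number of \citet{chazelle}. Let $\cH_0\subset\cH$ be a finite $(1/s)$-net in $L^2(\nu)$. For $\Pi$ supported on $\cH_0$, let $y_\Pi$ be the vector with coordinates $\E(h(X_{nn})-h(\x))^2$, $h\in\cH_0$, where $\x\sim\nu$ and $X_{nn}$ is defined by $D_\Pi$. Then $\sum_h\Pi(h)y_\Pi(h)\le\Delta(s)$ for every such $\Pi$.

By the minimax theorem, applied to the closed convex hull of these vectors, some finite convex combination of them has all its coordinates at most $\Delta(s)+1/s$. Let each tree draw $\Pi$ according to this combination. The law of $X_{nn}$ is at most $s\nu$, so passing from $\cH_0$ to $\cH$ gives
\[
\sup_{h\in\cH}\E(h(X_{nn})-h(\x))^2\le3\big(\Delta(s)+3/s\big)\longrightarrow0 .
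\]
For $q=e^{a+bh}$ we have $q\le e^2$ and $|q(z)-q(\x)|\le e^2|h(z)-h(\x)|$. Integrating Lemma~\ref{lem:nn} over $\x$ proves $iii)$. \qed

\subsection{Proof of Corollary~\ref{cor:cube}}\label{app:cube}

Here $D_\Pi(\x,z)^2=4\sum_j\Pi(j)\1\{x_j\ne z_j\}$. By Theorem~\ref{th:nn}, we must decide when $\Delta(n_1)\to0$.

Suppose that $d\ge(1+\delta)\log_2n_1$ along a subsequence, with $\delta>0$. Let $H_2$ be the binary entropy, and choose $\theta\in(0,1/2)$ such that $(1+\delta)(1-H_2(\theta))>1$. For uniform $\Pi$, the usual bound on the volume of a Hamming ball gives
\[
\P\Big(\min_{i\le n_1}D_\Pi(X,X_i)^2\le4\theta\Big)\le n_12^{-d(1-H_2(\theta))}\longrightarrow0
\]
along this subsequence. Hence $\Delta(n_1)\not\to0$.

Conversely, let $d'=\min\{d,\lfloor\log_2(n_1/\log n_1)\rfloor\}$. For any $\Pi$, with probability at least $1-1/n_1$, some $X_i$ agrees with $X$ on the $d'$ coordinates of largest weight. Hence $\Delta(n_1)\le4(1-d'/d)+4/n_1$. This tends to $0$ if $\limsup d/\log_2n_1\le1$. \qed

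\subsection{Proof of Theorem~\ref{th:rate}}\label{app:rate}

\emph{Upper bound.} Fix a ball centered at $\x$ and contained in $L$. The law of $X_{nn}$ restricted to this ball is symmetric about $\x$, and $X_{nn}$ lies outside the ball with probability exponentially small in $s$. Moreover $\E\|X_{nn}-\x\|^2=O(s^{-2/d})$. Taylor's formula gives $\E q(X_{nn})-q(\x)=O(s^{-2/d})$, uniformly on $\cQ$. Since $d\ge2$ and $\rho\ge n_1/\lambda_0$, Lemma~\ref{lem:nn} bounds the risk by $C(s^{-4/d}+s/n_1)=O(n_1^{-4/(d+4)})$.

\medskip\noindent\emph{Lower bound.} Suppose that, along a subsequence, some IS-IRF has maximal risk at most $n_1^{-2\gamma}$, with $0<\gamma<1/2$ fixed. It is enough to show that $\gamma\le2/(d+4)$.

Take $J=\lceil\log n_1/\sqrt{\log\log n_1}\rceil$, so that $C^J=n_1^{o(1)}$ and, eventually, $J!\ge n_1$. Let $Q\subset\cQ$ be the union of the sets $Q_J(h)$ over the $d$ coordinate functions $h$. The law of the minority sample does not depend on $q$. So there is a value of this sample at which the conditional risks, summed over $Q$, are at most $3d(J+1)n_1^{-2\gamma}$.

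For this $\omega$, Proposition~\ref{prp:tails} $iii)$ gives $v(q)\le n_1^{-2\gamma+o(1)}$ on $Q$. By Proposition~\ref{prp:local},
\[
\nu(\kappa_\omega)\to1,\qquad\int\|z-\x\|^2\kappa_\omega(z)\,\nu(dz)\le n_1^{-\gamma+o(1)},\qquad\nu(\kappa_\omega^2)\le n_1^{1-2\gamma+o(1)}.
\]
Hence a ball $\Gamma$ with center $\x$ and radius $n_1^{-\gamma/2+o(1)}$ satisfies $\nu(\kappa_\omega\1_\Gamma)\ge1/2$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\le\nu(\Gamma)\,\nu(\kappa_\omega^2)\le n_1^{1-2\gamma-d\gamma/2+o(1)}.
\]
This forces $\gamma\le2/(d+4)$. \qed

\section{Proofs of Section~\ref{sec:many}}

\subsection{Preliminary results}

Let $\nu_\beta=q_{1,\beta}\,\nu$ be the law of a hard negative. The first lemma shows that a consistent forest cannot rely on subsamples with unusually many hard negatives.

\begin{lem}\label{lem:trunc}
Assume \textbf{(H2)} and let $\muIS$ be consistent on $\cQ_\Theta$. Fix $\delta\in(0,1]$ and let $k=\lfloor(1+\delta)\lambda\rfloor$. There are functions $\phi_\omega:L^k\to[0,1]$ such that $u(\beta):=\int\phi_\omega\,d\nu_\beta^{\otimes k}$ satisfies
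\[
\rho\,u(\beta)-q_{1,\beta}(\x)\longrightarrow0\quad\text{in probability},
\]
for $\x\sim\nu$ and every random $\beta\in\Theta$ independent of $\omega$.
\end{lem}
\begin{proof}
Let $N$ be the number of hard negatives in the subsample. Under $q_{c,\beta}$, it is binomial with parameters $n_1$ and $c/\rho$. Using its law for $c=1$, set
\[
\phi_\omega(z_1,\dots,z_k):=\sum_{j=0}^k\P(N=j)\,K_j(z_1,\dots,z_j).
\]
Then $u(\beta)$ is the expectation of $K\1\{N\le k\}$ under $q_{1,\beta}$.

On $\{N>k\}$ we have $N>(1+\delta)\lambda$, and hence $n_1-N\le\lambda(\rho-1-\delta)$. On this event, the likelihood ratio of $q_{1,\beta}$ to $q_{1+\delta,\beta}$ is
\[
(1+\delta)^{-N}\Big(1+\frac{\delta}{\rho-1-\delta}\Big)^{n_1-N}\le e^{-c_\delta\lambda},\qquad c_\delta:=(1+\delta)\log(1+\delta)-\delta>0 .
\]
Therefore $0\le w(q_{1,\beta})-\rho\,u(\beta)\le e^{-c_\delta\lambda}w(q_{1+\delta,\beta})$. By Lemma~\ref{lem:cons}, $w(q_{1+\delta,\beta})$ is tight and $w(q_{1,\beta})-q_{1,\beta}(\x)\to0$ in probability.
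\end{proof}

The second lemma limits how fast a small probability can vary with $\beta$. Its proof is the standard change of measure through R\'enyi divergences; see for example \citet{mironov}.

\begin{lem}\label{lem:renyi}
Assume \textbf{(X)}. Let $\phi:L^k\to[0,1]$ be measurable, with $u(\beta)=\int\phi\,d\nu_\beta^{\otimes k}>0$. Then
\[
\log\frac{u(\beta')}{u(\beta)}\le\|\beta'-\beta\|\sqrt{2k\log(1/u(\beta))}.
\]
\end{lem}
\begin{proof}
Let $y=\beta'-\beta$, and let $\mathcal L$ be the density of $\nu_{\beta'}^{\otimes k}$ with respect to $\nu_\beta^{\otimes k}$. For $r>1$, the bound on the Hessian of $\Lambda$ gives
\[
\log\int\mathcal L^r\,d\nu_\beta^{\otimes k}=k\big\{\Lambda(\beta+ry)-r\Lambda(\beta+y)+(r-1)\Lambda(\beta)\big\}\le\frac{kr(r-1)\|y\|^2}2 .
\]
By H\"older's inequality and $0\le\phi\le1$,
\[
\log\frac{u(\beta')}{u(\beta)}\le\frac1r\log\frac1{u(\beta)}+\frac{kr\|y\|^2}2 .
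\]
This also holds for $0<r\le1$, because $u(\beta')\le1$. It remains to minimize over $r>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:log}}\label{app:log}

We use the hypercontractive inequality of \citet{nelson}: if $G$ and $G'$ are jointly Gaussian standard vectors with cross-covariance $\sqrt\tau I_d$, $0\le\tau\le1$, then
\[
\|\E[f(G)\mid G']\|_{L^2}\le\|f(G)\|_{L^{1+\tau}}.
\]

Take $k$, $\phi_\omega$ and $u$ from Lemma~\ref{lem:trunc} with $\delta=1$. Let $k'=\lfloor m/(2\rho)\rfloor$ and $\tau=k/k'$. The assumption on $m$ gives $\tau\log\rho\to0$. Consider any sequence of parameters $(c,\beta)$, and let $N'$ be the number of hard negatives among $m$ majority points. Then $\rho N'/m-c\to0$ in probability. In particular, $N'\ge k'$ with probability tending to one.

On this event, let $z_1,\dots,z_{k'}$ be the first hard negatives, which are i.i.d.\ $\mathcal N(\beta,I_d)$. Let $\bar z_j$ be the mean of the first $j$ of them. For each $\omega$, define
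\[
\widetilde u:=\E[\phi_\omega(z_1,\dots,z_k)\mid\bar z_{k'}].
\]
By sufficiency, $\widetilde u$ can be computed without knowing $\beta$, and its mean is $u(\beta)$.

The residuals $(z_i-\bar z_k)_{i\le k}$ are independent of $(\bar z_k,\bar z_{k'})$. Hence $\widetilde u=\E[f(\bar z_k)\mid\bar z_{k'}]$, where $f(\bar z_k)=\E[\phi_\omega\mid\bar z_k]\in[0,1]$. After standardization, $\bar z_k$ and $\bar z_{k'}$ have cross-covariance $\sqrt\tau I_d$. Nelson's inequality gives $\|\widetilde u\|_{L^2}\le u(\beta)^{1/(1+\tau)}\le u(\beta)^{1-\tau}$, so that
\[
\Var(\rho\widetilde u\mid\omega)\le\rho^{2\tau}(\rho u(\beta))^{2-2\tau}-(\rho u(\beta))^2 .
\]
The right-hand side tends to $0$ in probability, since $\rho u(\beta)$ is tight, $\tau\to0$ and $\rho^{2\tau}\to1$.

Set $\widehat q(\x)=(\rho N'/m)\,\rho\widetilde u$ if $N'\ge k'$, and $\widehat q(\x)=0$ otherwise. By Lemma~\ref{lem:trunc}, $\widehat q(\x)-q_{c,\beta}(\x)\to0$ in probability. The loss is bounded and the sequence of parameters is arbitrary, so $1/(1+\widehat q)$ is consistent on $\cQ_\Theta$. \qed

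\subsection{Proof of Theorem~\ref{th:dim}: necessity}\label{app:dimlow}

Suppose that $d\ge2(1+2\delta)\lambda\log\rho$ along a subsequence, with $\delta\in(0,1]$. Along it, $d\to\infty$. Take $k$ and $u$ from Lemma~\ref{lem:trunc}. Let $\x\sim\nu$, let $\beta$ be uniform on the unit sphere and independent of $\omega$, and let
\[
\beta':=\beta-\frac{2(\beta\cdot\x)}{\|\x\|^2}\,\x
\]
be its reflection in the hyperplane orthogonal to $\x$. Given $\omega$, the vector $\beta'$ is again uniform on the sphere. Lemma~\ref{lem:trunc} therefore applies to both $\beta$ and $\beta'$.

Under \textbf{(X)}, $\beta\cdot\x=-\beta'\cdot\x$ converges in law to $\mathcal N(0,1)$, and $\|\beta-\beta'\|=2|\beta\cdot\x|/\|\x\|\to0$ in probability. On $\mathbb B$ we have $0\le\Lambda\le1/2$ and $\|\nabla\Lambda\|\le1$. It follows that $\log q_{1,\beta}(\x)$ and $\log q_{1,\beta'}(\x)$ are tight, and that they differ by $2\beta\cdot\x+o_\P(1)$. By Lemma~\ref{lem:trunc}, both $\log(1/u(\beta))$ and $\log(1/u(\beta'))$ equal $\log\rho+O_\P(1)$, and
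\[
\Big|\log\frac{u(\beta')}{u(\beta)}\Big|=2|\beta\cdot\x|+o_\P(1).
\]
On the other hand, Lemma~\ref{lem:renyi}, applied in both directions, bounds the left-hand side by
\[
2|\beta\cdot\x|\,\frac{\sqrt{2k(\log\rho+O_\P(1))}}{\|\x\|}\le2|\beta\cdot\x|\Big(\sqrt{\frac{1+\delta}{1+2\delta}}+o_\P(1)\Big).
\]
Together these give $\beta\cdot\x\to0$ in probability, a contradiction. \qed

\subsection{Proof of Theorem~\ref{th:dim}: sufficiency}\label{app:dimup}

Fix $\delta\in(0,1/4)$. We construct a base learner whose forest has maximal risk at most $4\sqrt\delta+o(1)$. Letting $\delta\to0$ slowly enough then proves the claim. All estimates below are uniform in $c\in[1,2]$ and $\beta\in\mathbb B$.

\medskip\noindent\emph{The tree.} Let $d'=\min\{d,\lfloor2(1-4\delta)\lambda\log\rho\rfloor\}$. By \eqref{eq:threshold}, $1-d'/d\le4\delta+o(1)$. The tree uses $s=n_1$ and draws a uniform set $I$ of $d'$ coordinates. Let $N$ be its number of hard negatives and $\bar z$ their mean. Denote by $\varphi_t$ the density of $\mathcal N(0,tI_{d'})$. Put $V(\x)=0$ if $N\le1$, and otherwise
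\[
V(\x):=\frac N\lambda\cdot\frac{\varphi_{1-1/N}(\x_I-\bar z_I)}{\varphi_1(\x_I)}.
\]
The density in the numerator is the classical unbiased estimator of a normal density \citep{ghurye}. The tree returns
\[
T:=1-\rho^{-1}V(\x)\,\1\{V(\x)\le\rho^{1-\delta}\}\in[0,1].
\]

\medskip\noindent\emph{Bias before truncation.} Extend $\beta_I$ by zeros outside $I$. Since $\E N=c\lambda$,
\[
\E[V(\x)\mid I]=(c+O(1/\lambda))\,q_{1,\beta_I}(\x).
\]
Pinsker's inequality gives $\nu(|q_{1,\beta}-q_{1,\beta_I}|)\le\|\beta-\beta_I\|$, and $\E\|\beta-\beta_I\|^2\le1-d'/d$. Hence
\begin{equation}\label{eq:bias}
\int|\E V-q_{c,\beta}|\,d\nu\le4\sqrt\delta+o(1).
\end{equation}

\medskip\noindent\emph{Effect of truncation.} Let $G$ be an independent standard Gaussian vector in $\R^{d'}$, and let $\xi_I=\bar z_I+\sqrt{1-1/N}\,G$. By the definition of $V$,
\begin{equation}\label{eq:trunc}
\int\E\big[V\1\{V>\rho^{1-\delta}\}\big]d\nu=\E\Big[\frac N\lambda\,\1\{N\ge2,\ V(\xi)>\rho^{1-\delta}\}\Big].
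\end{equation}
Given $N\ge2$ and $I$, we have $\xi_I=\beta_I+G'$, where $G'$ is standard Gaussian and has cross-covariance $\sqrt{1-1/N}\,I_{d'}$ with $G$. Therefore
\[
\log\frac{\lambda V(\xi)}N=-\frac{d'}2\log\Big(1-\frac1N\Big)+\frac{\|\beta_I+G'\|^2-\|G\|^2}2
\]
has mean at most $d'/(2(N-1))+1/2$ and variance $\|\beta_I\|^2+d'/N$.

Since $N/\lambda-c\to0$ in $L^2$, we may restrict the right-hand side of \eqref{eq:trunc} to the event $(1-\delta)\lambda+1\le N\le3\lambda$, at a cost of $o(1)$. On this event, the mean is at most $(1-3\delta)\log\rho+1/2$ and the variance is at most $1+2\log\rho$. By Chebyshev's inequality, \eqref{eq:trunc} tends to $0$. With \eqref{eq:bias}, this yields
\[
\int|\E W-q_{c,\beta}|\,d\nu\le4\sqrt\delta+o(1).
\]

\medskip\noindent\emph{Variance.} The kernel $K$ does not depend on the minority sample, and $K\le\rho^{-\delta}$. By \eqref{eq:varW}, $\Var(W)\le\rho^{-\delta}\E W$, and $\int\E W\,d\nu\le2$. Finally, Proposition~\ref{prp:tails} $i)$ gives
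\[
\E\int(\muIS-\mu)^2d\nu\le\frac1\rho+\E\int|W-q_{c,\beta}|\,d\nu\le4\sqrt\delta+o(1).
\]
This is the required bound. \qed

\section{Proof of Proposition~\ref{prp:rank}}\label{app:D}

The model is the hide-and-seek problem of \citet{shamir}. Because the subsamples overlap, we count monomials, in the spirit of \citet{minsky}, instead of counting communicated bits.

Let $X,X'$ be independent and uniform on $\{-1,1\}^d$, and let $\Sigma=\sign(\widehat\mu_B(X)-\widehat\mu_B(X'))$. A hard negative has density $q_j$, and $\Sigma$ changes sign when $X$ and $X'$ are exchanged. Hence
\begin{equation}\label{eq:auc}
\AUC_j-\frac12=\frac14\,\E_{q_j}[X'_j\,\Sigma]=\frac18\,\E_{q_j}[(X_j'-X_j)\,\Sigma].
\end{equation}

$i)$ We realize the $d$ models on one probability space. Since $\nu(q_j)=1$ for all $j$, they can share the set $H$ of indices of the hard negatives. They can also share all other observations, the indices of the subsamples, the randomization of the trees, and $X,X'$.

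For $i\in H$, let $M_i$ be uniform on $\{-1,1\}^d$ and let $\epsilon_i$ be a random sign with mean $1/2$, all independent. Put $\sigma^j_i=\epsilon_iM_{ij}$. For each $j$, the vectors $\sigma_i^jM_i$, $i\in H$, are i.i.d.\ with law $q_j\nu$. We use them as the hard negatives of model $j$.

For $\sigma\in\{-1,1\}^H$, let $f(\sigma)$ be the value of $\widehat\mu_B(X)-\widehat\mu_B(X')$ when the hard negatives are $(\sigma_iM_i)_{i\in H}$. Each tree depends only on the signs in its own subsample. So $f$ belongs to the space $\mathcal V$ spanned by the monomials $\prod_{i\in A}\sigma_i$, where $A\subset H$ is contained in at least one subsample. A given set of $k$ majority indices lies in $H$ with probability $\rho^{-k}$. Independently, it lies in some subsample with probability at most $\min(1,B\rho^{-k})$. Hence
\[
\E\dim\mathcal V\le\sum_{k\ge0}\binom{n_0}k\rho^{-k}\min(1,B\rho^{-k})\le N_B .
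\]

The sets $\{g>0\}$, $g\in\mathcal V$, form a class of Vapnik--Chervonenkis dimension at most $\dim\mathcal V$. For a class of dimension $D$ and any $d$ points, the expected supremum of the absolute Rademacher sums is at most $C\sqrt{Dd}$ \citep[Section~8.3]{vershynin}. The signs $X'_1,\dots,X'_d$ are independent of $(\mathcal V,\sigma^1,\dots,\sigma^d)$. Thus \eqref{eq:auc} and Jensen's inequality give
\[
\sum_{j=1}^d\Big(\AUC_j-\frac12\Big)\le\frac14\,\E\sup_{g\in\mathcal V}\sum_{j=1}^dX'_j\sign g(\sigma^j)\le C\sqrt{d\,N_B}.
\]

$ii)$ For a majority point $z_i$, let $\zeta_i=2\rho z_i$ if $z_i\in L$, and $\zeta_i=0$ otherwise. Under $q_j$, we have $\E\zeta_{il}=\1\{l=j\}$ and $\E\zeta_{il}\zeta_{il'}=4\rho\,\1\{l=l'\}$. Consider the kernel
\[
\psi(z_1,\dots,z_k)=-\sum_{l=1}^dx_l\prod_{i=1}^k\zeta_{il},
\]
whose mean is $-x_j$. Two copies of $\psi$ that share $r$ arguments have product moment $(4\rho)^r$ if $r<k$, and $d(4\rho)^k$ if $r=k$. The associated U-statistic $U_m$ on $m$ points therefore satisfies
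\[
\Var(U_m)\le C\Big\{\sum_{r=1}^{k-1}\Big(\frac\rho m\Big)^r+d\Big(\frac\rho m\Big)^k\Big\}.
\]
Let each tree return $U_{n_1}$, computed on its majority subsample. Given the data, the trees are i.i.d.\ with mean $U_{n_0}$. Under \textbf{(H1)}, and uniformly in $\x$ and $j$,
\[
\E_{q_j}(\widehat\mu_B(\x)+x_j)^2\le\Var(U_{n_0})+\frac{\Var(U_{n_1})}B\le C\Big(\frac1{n_1}+\frac d{n_1^k}+\frac d{B\lambda^k}\Big)\longrightarrow0 .
\]
The last expression in \eqref{eq:auc} thus tends to $\E|X'_j-X_j|/8=1/8$. An increasing affine map brings the trees into $[0,1]$ without changing the ranking. \qed

\end{document}
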